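\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Inc}{\mathcal{I}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}

\title{The optimal H\"older exponent of multivariate monotonic regression functions on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We study the monotonic regression $f^*$ of a function $f$ on an arbitrary bounded convex domain in $\R^d$, for an arbitrary monotonicity signature. We show that $f^*$ is continuous in the interior whenever $f$ and the weight are uniformly continuous. For Lipschitz data we prove an interior H\"older estimate, uniform over convex domains, with exponent $\alpha_1=\alpha_2=1$ and
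\[
\alpha_d = \frac{1}{3\cdot 2^{d-3}-1} \qquad (d \ge 3).
\]
We also prove that the exponents $1/2, 1/5, 1/11, 1/23, \dots$ in this estimate cannot be improved, even for constant weight. Thus monotonization by projection can cause a loss of regularity that is exponential in the dimension. As a further consequence of our method, we obtain interior $\infty$-norm error bounds for perturbations and discretizations of the domain.}
\end{abstract}

\section{Introduction}

A standard way to make a fitted model $f$ comply with known monotonicity relations is to project it onto the cone of monotonic functions~\cite{RoWrDy}, \cite{MaMaTuWa01}, \cite{LiDu14}. Let $\Omega \subset \R^d$ be the set of admissible inputs, $w$ a positive weight and $\sigma \in \{-1,0,1\}^d$ a signature. Write $x \le_\sigma y$ if $\sigma_i x_i \le \sigma_i y_i$ for all $i$ and $x_i = y_i$ whenever $\sigma_i = 0$. The projection, or monotonic regression, of $f$ is
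\begin{align}
f^* = p_\sigma^w(f) := \operatorname*{argmin}_{g} \int_\Omega |f(x)-g(x)|^2 w(x) \d x,
\end{align}
where $g$ ranges over the square-integrable functions that are isotonic w.r.t.~$\le_\sigma$ outside a null set. Since $f^*$ is meant to be evaluated at individual inputs, one wants to know how much of the regularity of $f$ it retains.
\smallskip

For rectangular domains, Schmid~\cite{Sc20} (Theorem~6.3) proved that $f^*$ is continuous if $f$ and $w$ are, and he showed how to approximate $f^*$ on grids. Earlier work on the continuity of best monotonic approximants on the unit cube includes~\cite{HuLe86} and~\cite{DaFu86}. Inputs are often subject to joint constraints, however, and then $\Omega$ is typically convex but not rectangular. We know of no continuity result in that generality. The difficulty is that monotonic regression is non-local: it averages $f$ over sets that can be very thin and can reach from the interior to the boundary. In the related problem of total variation denoising, convexity of the domain guarantees that moduli of continuity are preserved (\cite{CaChNo11} and, for arbitrary norms, Theorem~3 of~\cite{Me18}), while continuity can be lost on non-convex domains~\cite{LaMoMu17}. One might therefore expect monotonic regression to preserve Lipschitz bounds on convex domains, at least in the interior.
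\smallskip

We will see that this is true only for $d \le 2$, and we will determine the best exponent in every dimension. Define
\begin{align} \label{eq:m}
m_0 := m_1 := 1, \qquad m_2 := 2, \qquad m_{k+1} := 2m_k+1 \quad (k \ge 2), \qquad \alpha_d := 1/m_{d-1},
\end{align}
so that $\alpha_d = 1/(3\cdot 2^{d-3}-1)$ for $d \ge 3$. Our main result says that, for Lipschitz data on a convex domain,
\begin{align} \label{eq:main}
|f^*(x)-f^*(y)| \le C |x-y|^{\alpha_d},
\end{align}
where $C$ depends only on $d$, the bounds on the data, the diameter of $\Omega$ and the distance of $x,y$ from the boundary, and that no such estimate holds with a larger exponent. The paper is organized as follows.
\smallskip

Section~2 recalls the variational inequalities for the level sets of $f^*$. Section~3 contains the geometric core of the proof of~\eqref{eq:main}. As in the regularity theory for total variation denoising, we compare a sublevel set with a translate of a superlevel set. Here, however, level sets have no ellipticity, and their intersection can lie almost entirely in a boundary layer. We control it by a recursion between the volumes of its $k$- and $(k+1)$-dimensional coordinate sections. This is where the numbers $m_k$ come from.
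\smallskip

In Section~4, we deduce~\eqref{eq:main} and the interior continuity of $f^*$ (Theorem~\ref{thm:holder}). We also bound the error caused by perturbing or discretizing the domain (Theorem~\ref{thm:approx}). Two examples show that neither convexity nor the restriction to the interior can be dropped.
\smallskip

In Section~5, we prove that $\alpha_d$ is optimal (Theorem~\ref{thm:sharp}). We construct convex domains whose boundary passes a disturbance through the scales $\eta^{m_{d-1}}, \dots, \eta^2, \eta$ into the interior. These domains depend on $\eta$, so optimality refers to the uniform estimate~\eqref{eq:main}. Particular domains may admit better estimates.
\smallskip

We use the following notation. The maximum norm is $|\cdot|$, and all distances and Lipschitz constants refer to it. $B_r$ is the open ball of radius $r$ around $0$, and
\[
E^r := E+\overline{B_r}, \qquad E^{-r} := \{x: x+\overline{B_r} \subset E\}.
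\]
We write $\lambda_k$ for $k$-dimensional Lebesgue measure ($\lambda_0$ is counting measure), $\chi_E$ for the characteristic function of $E$, and $v_\pm := \max\{\pm v,0\}$ for $v \in \R$. The words increasing and decreasing are meant in the weak sense. They refer to the coordinatewise order $\le$, as do the terms lower set and upper set. A set $D$ is \emph{order-convex} if $x \le y \le z$ and $x,z \in D$ imply $y \in D$.

\section{Some preliminaries}

In this section, $\Omega \subset \R^d$ is bounded and measurable, $f$ is bounded and measurable, and $w$ is measurable and lies between two positive constants. We use the following standard facts (Theorem~2.3 and Propositions~2.4--2.6 of~\cite{Sc20}). The regression $f^*$ exists and is the only monotonic element of $L^2$ with
\begin{align} \label{eq:vi}
\int_\Omega (f-f^*)(g-f^*)\, w \le 0 \qquad \text{for all monotonic } g \in L^2.
\end{align}
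The map $p_\sigma^w$ is positively homogeneous, commutes with adding constants and is contractive in the $\infty$-norm.

By $\Inc(E)$ and $\Dec(E)$ we denote the bounded non-negative functions on $E \subset \R^d$ that are increasing and decreasing, respectively. Every bounded increasing function on $E$ extends to one on $\R^d$, with the same bounds, by taking suprema. Increasing functions on $\R^d$ are continuous almost everywhere~\cite{La93}. In particular, they are measurable, and lower and upper sets have null boundaries. For $\sigma = (1,\dots,1)$ we always represent $f^*$ by a bounded increasing function on $\R^d$.

\begin{lm} \label{lm:level}
Let $\sigma = (1,\dots,1)$ and $s,t \in \R$.
\begin{itemize}
\item[(i)] For all $\phi \in \Inc(\R^d)$ and $\psi \in \Dec(\R^d)$,
\begin{align} \label{eq:level}
\int_{L\cap\Omega} (f-s)\phi w \le 0 \le \int_{U \cap\Omega} (f-t)\psi w
\end{align}
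holds with $L := \{f^*<s\}$ and $U := \{f^*>t\}$.
\item[(ii)] Conversely, if a lower subset $L$ and an upper subset $U$ of $\Omega$ satisfy~\eqref{eq:level} for all such $\phi,\psi$, then $f^* \le s$ a.e.~on $L$ and $f^* \ge t$ a.e.~on $U$.
\end{itemize}
\end{lm}

\begin{proof}
Insert $g := \max\{f^*,\min\{f^*+\eps\phi,s\}\}$ in~\eqref{eq:vi}, divide by $\eps$ and let $\eps \searrow 0$. Together with the symmetric argument, this gives
\[
\int_{\Omega \cap \{f^*<s\}} (f-f^*)\phi w \le 0 \le \int_{\Omega \cap \{f^*>t\}} (f-f^*)\psi w,
\]
which implies~(i). For~(ii), let $E := L \cap \{f^*>s\}$. The last inequality at level $s$ with $\psi = \chi_L$ gives $\int_E (f-f^*)w \ge 0$. The hypothesis with $\phi = \chi_{\{f^*>s\}}$ gives $\int_E (f-s)w \le 0$. Hence $E$ is null. The argument for $U$ is symmetric.
\end{proof}

For general $\sigma$, write $x = (\hat x,\dot x)$, where $\dot x$ collects the coordinates with $\sigma_i = 0$.

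\begin{lm} \label{lm:sections}
For a.e.~$\dot x$, the function $f^*(\cdot,\dot x)$ is the monotonic regression of $f(\cdot,\dot x)$ with weight $w(\cdot,\dot x)$ on the corresponding section of $\Omega$.
\end{lm}

\begin{proof}
Let $v$ be a bounded monotonic function of $\hat x$. Replacing $f^*(\cdot,\dot x)$ by $v$ for all $\dot x$ in a measurable set yields a competitor in~\eqref{eq:vi}. So $\int (f-f^*)(v-f^*)w \d\hat x \le 0$ on almost every section. Now let $v$ run through a countable $L^2$-dense set of such functions on a cube containing all sections.
\end{proof}

\section{An estimate for order-convex sets}

This section treats an abstract version of the overlap of two level sets. Throughout, $n \ge 0$ is an integer and $\rho,\eta,h \in (0,1]$, and we are given
\begin{itemize}
\item an open convex set $K \subset \R^n$ with $B_\rho \subset K \subset B_1$,
\item a $1$-Lipschitz function $g: \R^n \to [-1,1]$ and measurable functions $\vartheta^\pm$ with $\chi_{K^{-h}} \le \vartheta^\pm \le \chi_{K^h}$,
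\item a bounded open order-convex set $D \subset \R^n$ with $0 \in D$,
\end{itemize}
such that
\begin{align} \label{eq:hyp}
\int_D (g+\eta)\vartheta^+ \phi \le 0 \le \int_D (g-\eta)\vartheta^- \psi \qquad (\phi \in \Inc(D),\ \psi \in \Dec(D)).
\end{align}
Our aim is to prove $h \ge c\eta^{m_n}$. The positive constants $c,C$ in this section depend only on $n$ and $\rho$. Reflecting $x \mapsto -x$ and changing the sign of $g$ interchanges the two inequalities in~\eqref{eq:hyp}. We refer to this as symmetry.
\smallskip

For $x \in D$, let $\ell_j(x)$ be the length of the segment $D \cap (x+\R e_j)$. A \emph{$k$-plane} is a set $A = p+\operatorname{span}\{e_i: i \in I\}$ with $\# I = k$ and $p \in B_{\rho/2}$. Put
\[
V_k := \sup\{\lambda_k(D\cap K\cap A): A \text{ is a $k$-plane}\} \quad (k \le n), \qquad V_k := 0 \quad (k>n).
\]
For a fixed $k$-plane $A$ and $x \in S := D\cap A$, we set
\[
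F(x) := \{v \ge 0: v_i = 0 \text{ for } i \in I,\ x+v \in D\}, \qquad R(x) := \sup_{v\in F(x)} |v|.
\]
As $D$ is open, $\lambda_{n-k}(F(x))>0$, and we let $\Av(x)$ be the mean of $(g+\eta)\vartheta^+$ over $x+F(x)$. By order-convexity, $F(x)$ and $R(x)$ decrease as $x$ increases, and the supremum defining $R(x)$ can be restricted to multiples of the $e_j$ with $j \notin I$. Since $K$ contains $p+B_{\rho/2}$, the sets $K^{\pm 2r}$ lie between the dilates $p+(1\pm 5r/\rho)(K-p)$. Therefore
\begin{align} \label{eq:layer}
\lambda_k\big(A \cap K^{2r}\setminus K^{-2r}\big) \le Cr \qquad (0<r\le\rho/8).
\end{align}

The first lemma transfers~\eqref{eq:hyp} from $D$ to its sections.

\begin{lm} \label{lm:slice}
\begin{itemize}
\item[(i)] If $\Phi \ge 0$ is increasing on $S$ and $\Phi\,\lambda_{n-k}(F)$ is bounded, then
\[
\int_S \Phi(x) \int_{F(x)} \big((g+\eta)\vartheta^+\big)(x+v) \d v \d x \le 0.
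\]
In particular, $\int_S \phi \Av \le 0$ for every $\phi \in \Inc(S)$.
\item[(ii)] If $h \le r \le \rho/8$ and $E \subset S \cap \{R \le r\}$ is measurable, then
\[
\int_E \Av \ge \int_{E\cap K} (g+\eta) - Cr.
\]
\end{itemize}
\end{lm}

\begin{proof}
(i) Define a function on $D$ to be $\Phi(x)$ at the points $x+v$ with $x \in S$, $v \in F(x)$, and $0$ elsewhere. If such a point lies below $x'+v' \in D$, where $x' \in A$ and $v'_i = 0$ for $i \in I$, then $x \le x' \le x'+v'$ and so $x' \in S$. Hence the function is increasing. Insert its truncations in~\eqref{eq:hyp} and use dominated convergence. For the last assertion take $\Phi := \phi/\lambda_{n-k}(F)$.

(ii) We have $\Av \ge g+\eta-r$ on $E \cap K^{-2r}$, $\Av = 0$ on $E\setminus K^{2r}$, and $|\Av| \le 2$ everywhere. Now apply~\eqref{eq:layer}.
\end{proof}

\begin{lm} \label{lm:volumes}
For $0 \le k \le n$, one has $\eta V_k \le C\big(h+\sqrt{V_{k+1}}\big)$.
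\end{lm}

\begin{proof}
Let $r := h+\sqrt{V_{k+1}}$. As $V_k \le 2^k$, we may assume $r \le \rho/8$. Fix a $k$-plane $A$. If $x \in S\cap K^{-2r}$ and $R(x)>r$, then $x+[0,r]e_j \subset D\cap K$ for some $j \notin I$. With~\eqref{eq:layer} we get
\[
\lambda_k(S\cap K\cap\{R>r\}) \le Cr+nV_{k+1}/r \le Cr.
\]
The function $\chi_{\{R\le r\}}$ is increasing, so Lemma~\ref{lm:slice} yields $\int_{S\cap K}(g+\eta) \le Cr$. By symmetry, $\int_{S\cap K}(g-\eta) \ge -Cr$. Subtracting gives the assertion.
\end{proof}

This recursion is too weak for $k \le 1$. In these dimensions we argue directly, under the smallness condition
\begin{align} \label{eq:small}
h \le \eps\eta \qquad \text{and} \qquad V_k \le \eps\eta^{m_k-1} \quad (k \ge 2).
\end{align}
It implies $V_2 \le \eps\eta$, $V_3 \le \eps\eta^4$ and $V_{k+1} \le \eps\eta^k$ for all $k \ge 1$.

\begin{lm} \label{lm:short}
If~\eqref{eq:small} holds with a sufficiently small $\eps = \eps(n,\rho)$, then $\ell_j(x) < \rho/8$ for all $j$ and all $x \in D\cap B_{\rho/2}$.
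\end{lm}

\begin{proof}
Otherwise there is a $1$-plane $A$ for which $S\cap K$ has length $b \in [\rho/8,2]$. We identify $A$ with $\R$, preserving order and length, so that $S\cap K = (0,b)$. The distance to $\partial K$ is concave on $A \cap K$ and is at least $\rho/2$ somewhere. Hence
\begin{align} \label{eq:depth}
y \in K^{-c_1y} \qquad (0<y\le b/2), \qquad c_1 := \rho/8.
\end{align}
Let $\kappa := \delta\eta$. The number $\delta$ will be small in terms of $n,\rho$, and $\eps$ will be small in terms of $\delta$. In particular, we assume $h \le c_1\kappa/8$ and $nV_2 \le \kappa$.
\smallskip

As a first step, we show that
\begin{align} \label{eq:yv}
y|v| \le \kappa \qquad \text{whenever} \qquad \kappa \le y \le b/2, \quad v \in F(y), \quad y+v \in K^h.
\end{align}
Suppose $y|v|>\kappa$. Then $|v|>\kappa$, so $J := \{j: v_j > c_1\kappa/8\}$ has $k \ge 1$ elements. Let $v'$ arise from $v$ by setting the other coordinates to zero. By~\eqref{eq:depth} and convexity, $y+\tau v' \in K^{-c_1y/4}$ for $\tau \in [1/4,1/2]$. Lower these points by up to $c_1y/4$ in the direction of $A$ and by up to $c_1\kappa/32$ in each direction $j \in J$. The resulting points lie in $K$. They also lie between $y/2 \in D$ and $y+v \in D$, hence in $D$. They fill a subset of a $(k+1)$-plane of measure at least $cy|v|\kappa^{k-1} \ge c\kappa^k$. Thus $c\delta^k\eta^k \le V_{k+1} \le \eps\eta^k$, which is false for small $\eps$.
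\smallskip

As a second step, we estimate the contribution of the points away from the lower endpoint of $(0,b)$. Let $g_0 \le 2$ be the value of $g+\eta$ at this endpoint and put
\[
y_1 := \max\big\{\sqrt{2\kappa/c_1},\ \rho g_0/32\big\} \le b/2, \qquad y_0 := \kappa/y_1 \in [\kappa, c_1y_1/2].
\]
For $y \in [y_1,b/2]$ we have $\kappa/y \le c_1y/2$, so~\eqref{eq:depth} and~\eqref{eq:yv} imply $R(y) \le \kappa/y$ and $y+F(y) \subset K^{-h}$. Consequently $\Av \ge g+\eta-R$ on this interval, and $\int_{y_1}^{b/2} R \le nV_2 \le \kappa$. On $S\cap\{y \ge b/2\}$ we have $R \le 2\kappa/b$, so Lemma~\ref{lm:slice}(ii) applies there. Altogether,
\begin{align} \label{eq:tail}
\int_{S\cap\{y>y_1\}} \Av \ge \int_{y_1}^b (g+\eta) - C\kappa.
\end{align}

As a third step, we show that
\begin{align} \label{eq:whole}
\int_0^b (g+\eta) \le C\kappa.
\end{align}
If $y_1 = \sqrt{2\kappa/c_1}$, then $g+\eta \le C\sqrt\kappa$ on $(0,y_1)$. The left side of~\eqref{eq:tail} is non-positive by Lemma~\ref{lm:slice}(i), and~\eqref{eq:whole} follows. If $y_1 = \rho g_0/32$, we apply Lemma~\ref{lm:slice}(i) with
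\[
\Phi(y) := \chi_{\{y>y_0\}} \big/ \lambda_{n-1}\big(F(\max\{y,y_1\})\big).
\]
The points $y>y_1$ contribute the left side of~\eqref{eq:tail}. For $y_0<y<y_1$, the inner integrand vanishes unless $|v| \le y_1$, by~\eqref{eq:yv}, and in that case $(g+\eta)(y+v) \ge g_0-y_1 \ge 0$. So the inner integral can only decrease if we restrict it to $F(y_1) \subset F(y)$. On $F(y_1)$ we have $|v| \le y_0$, and hence $\vartheta^+(y+v) = 1$ if $y \ge 2y_0/c_1$. The points $y_0<y<y_1$ therefore contribute at least
\[
\int_{2y_0/c_1}^{y_1} (g+\eta-y_0) \ge \int_0^{y_1}(g+\eta) - Cg_0y_0 - y_0y_1 \ge \int_0^{y_1}(g+\eta) - C\kappa,
\]
and~\eqref{eq:whole} follows again.
\smallskip

By symmetry, also $\int_0^b (g-\eta) \ge -C\kappa$. Thus $b \le C\delta$, a contradiction for small $\delta$.
\end{proof}

\begin{prop} \label{prop:core}
Under the standing assumptions of this section, $h \ge c\,\eta^{m_n}$.
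\end{prop}

\begin{proof}
Suppose $h \le \eps_0\eta^{m_n}$. Since $m_{k+1}-1 = 2m_k$ for $k \ge 2$, Lemma~\ref{lm:volumes} and downward induction from $V_{n+1}=0$ give~\eqref{eq:small} with an $\eps$ that tends to $0$ with $\eps_0$. We derive a contradiction for small $\eps$ in three steps.
\smallskip

As a first step, we find a two-dimensional section that is not too small. By Lemma~\ref{lm:short}, $x+F(x) \subset K^{-h}$ for $x \in S \cap B_{\rho/2}$. So Lemma~\ref{lm:slice}(i) and symmetry give
\begin{align} \label{eq:interior}
\int_{S^+} \Big(g+\eta-\sum_{j\notin I}\ell_j\Big) \le 0 \le \int_{S^-}\Big(g-\eta+\sum_{j\notin I}\ell_j\Big)
\end{align}
for every upper subset $S^+$ and every lower subset $S^-$ of $S$ contained in $B_{\rho/2}$. In particular,
\begin{align} \label{eq:interior2}
\eta\,\lambda_k(S) \le \sum_{j\notin I}\int_S \ell_j \qquad \text{if } S \subset B_{\rho/2}.
\end{align}
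Applied to $S = \{0\}$, this shows that $n \ge 1$ and, after relabeling, $\ell_1(0) \ge \eta/n$. Applied to $D\cap\R e_1$, it then shows that $n \ge 2$ and, after relabeling,
\begin{align} \label{eq:area}
\lambda_2(S\cap B_{\rho/8}) \ge \eta^2/n^2, \qquad \text{where from now on } S := D\cap\operatorname{span}\{e_1,e_2\}.
\end{align}

As a second step, we find a square whose boundary is crossed by only a small part of $S$. For $i=1,2$ let $a_i(\tau)$ be the length of $S\cap B_\rho\cap\{x_i=\tau\}$. Then $\int a_i \le V_2 \le \eps\eta$. By the Hardy--Littlewood maximal inequality, the open intervals on which $a_1$ or $a_2$ has mean greater than $\eta/2$ cover a set of measure at most $C\eps$. Choose $r \in (\rho/8,\rho/4)$ such that neither $r$ nor $-r$ is in this set.

Let $X$ be the union of all maximal horizontal or vertical segments of $S$ that meet both $B_r$ and its complement. By Lemma~\ref{lm:short}, $X \subset B_{\rho/2}$. On each horizontal one, the mean of $\ell_2$ is at most $\eta/2$ by the choice of $r$. By~\eqref{eq:interior2}, the mean of $\sum_{j\ge3}\ell_j$ is therefore at least $\eta/2$. The latter holds for the vertical segments as well. Since $\int_{S\cap B_{\rho/2}} \ell_j \le V_3$ for $j \ge 3$, Fubini's theorem gives
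\[
\lambda_2(X) \le 4nV_3/\eta \le C\eps\eta^3.
\]

As a third step, we apply~\eqref{eq:interior} to the smallest upper subset $S^+$ and the smallest lower subset $S^-$ of $S$ that contain $S' := S\cap B_r$. Both are contained in $S'\cup X$. To see this for $S^+$, let $x \in S\setminus S'$ and $x \ge x' \in S'$. The coordinates $x_1,x_2$ cannot both be at least $r$, because $\ell_1(0)<r$. If, say, $x_1 \ge r > x_2$, then $(x_1',x_2) \in S'$ and so $x \in X$. Subtracting the inequalities~\eqref{eq:interior}, we now obtain
\[
2\eta\,\lambda_2(S') \le 4\lambda_2(X)+2nV_3 \le C\eps\eta^3.
\]
For small $\eps$ this contradicts~\eqref{eq:area}.
\end{proof}

\section{Continuity and approximation on convex domains}

In this section, we apply Proposition~\ref{prop:core} to level sets of regression functions. Throughout, $\sigma \in \{-1,0,1\}^d$ is arbitrary, $\Omega \subset \R^d$ is open and convex with diameter at most $1$ (a normalization), and
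\[
|f| \le \Lambda, \qquad 1/\Lambda \le w \le \Lambda
\]
for some $\Lambda \ge 1$. Lipschitz data are extended to $\R^d$ with the same bounds.

\begin{thm} \label{thm:holder}
Suppose $f$ and $w$ are uniformly continuous on $\Omega$. Then $f^* = p_\sigma^w(f)$ has a continuous representative on $\Omega$. If $w$ is $\Lambda$-Lipschitz and $f$ has the concave modulus of continuity $\omega$, then for every $\rho \in (0,1]$
\begin{align} \label{eq:holder}
|f^*(x)-f^*(y)| \le C\,\omega\big(|x-y|^{\alpha_d}\big) \qquad (x,y \in \Omega^{-\rho}),
\end{align}
where $C$ depends only on $d$, $\rho$ and $\Lambda$.
\end{thm}

\begin{proof}
After reflections we may assume $\sigma \in \{0,1\}^d$.

As a first step, we treat the case where $f$ and $w$ are both $\Lambda$-Lipschitz. It suffices to prove, for every $\rho$, every $i$ and every $0<h\le\rho/2$, that
\begin{align} \label{eq:shift}
|f^*(x+he_i)-f^*(x)| \le Ch^{\alpha_d} \qquad \text{for a.e. } x \in \Omega^{-\rho}.
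\end{align}
For then the mollifications of $f^*$ obey uniform interior H\"older bounds, which pass to the limit. We take $i=d$. By Lemma~\ref{lm:sections} and Fubini's theorem, we may assume that on the sections through $x$ and $x+he_d$ the function $f^*$ is the regression of $f$, extended increasingly, and that these extensions are continuous at the two points. We move $x$ to $0$ and suppose
\[
-\Lambda \le f^*(0)<s<t<f^*(he_d) \le \Lambda.
\]
The opposite order of the two values can occur only if $\sigma_d=0$ and is handled in the same way.

Identify $\R^n$ with the span of the $e_j$ with $j<d$ and $\sigma_j=1$, so that $n \le d-1$. Let $K_\zeta := \{y \in \R^n: y+\zeta e_d \in \Omega\}$ and $K := K_0$. Then $B_\rho \subset K \subset B_1$. Taking convex combinations with $\pm\rho e_d \in \Omega$, we get $(1-h/\rho)K \subset K_\zeta \subset (1+h/\rho)K$ for $0 \le \zeta \le h$, and hence
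\begin{align} \label{eq:Kzeta}
K^{-2h/\rho} \subset K_\zeta \subset K^{2h/\rho}.
\end{align}
Put $c_0 := 1/(3\Lambda^2)$, $g := c_0(f-\frac{s+t}{2})w$ and $\eta := c_0(t-s)/(4\Lambda)$. Then $g$ is $1$-Lipschitz and $|g| \le 1$. We have to show $\eta \le Ch^{\alpha_d}$, so we may assume $\eta \ge h$. In that case
\begin{align} \label{eq:g}
c_0\big((f-s)w\big)(y+\zeta e_d) \ge g(y)+\eta, \qquad c_0\big((f-t)w\big)(y+\zeta e_d) \le g(y)-\eta
\end{align}
for $0\le\zeta\le h$. Let $L$ be the interior of $\{f^*<s\}$ in the section through $0$, and let $U$ be the interior of $\{f^*>t\}$ in the section through $he_d$. The set
\[
D := \{y \in \R^n\cap B_3: y \in L,\ y+he_d \in U\}
\]
is bounded, open and order-convex, and it contains $0$.

If $\sigma_d=0$, we apply Lemma~\ref{lm:level}(i) on the two sections, after multiplying $\phi$ by the characteristic function of $U-he_d$ and $\psi$ by that of $L$. With~\eqref{eq:g}, this gives~\eqref{eq:hyp} for $\vartheta^+ := \chi_{K_0}$ and $\vartheta^- := \chi_{K_h}$.

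If $\sigma_d=1$, then $L$ and $U$ are disjoint subsets of the same $(n+1)$-dimensional section. So $\ell(y) := \sup\{\zeta: y+\zeta e_d \in L\}$ is a decreasing function from $D$ to $(0,h]$. Given $\phi \in \Inc(D)$, consider the function on $L \cap B_3$ that equals $\phi(y)/\ell(y)$ at $y+\zeta e_d$ if $y \in D$ and $\zeta>0$, and vanishes elsewhere. It is increasing. Lemma~\ref{lm:level}(i), applied to its truncations, and~\eqref{eq:g} give the first inequality in~\eqref{eq:hyp} with
\[
\vartheta^+(y) := \frac{1}{\ell(y)}\int_0^{\ell(y)} \chi_{K_\zeta}(y)\d\zeta.
\]
The second inequality follows likewise, by averaging over the $\zeta<h$ with $y+\zeta e_d \in U$. Outside $D$ we set $\vartheta^\pm := \chi_K$.

In both cases, \eqref{eq:Kzeta} and Proposition~\ref{prop:core} yield $2h/\rho \ge c\eta^{m_n} \ge c\eta^{m_{d-1}}$. This proves~\eqref{eq:shift}.
\smallskip

As a second step, we prove~\eqref{eq:holder}. Since $p_\sigma^w$ is positively homogeneous and commutes with adding constants, the first step gives $|f^*(x)-f^*(y)| \le C\operatorname{Lip}(f)|x-y|^{\alpha_d}$ for all Lipschitz $f$. For general $f$ and $r>0$, the function $x \mapsto \inf_{y \in \Omega} (f(y)+|x-y|\,\omega(r)/r)$ has Lipschitz constant at most $\omega(r)/r$ and differs from $f$ by at most $\omega(r)$. Now use contractivity in the $\infty$-norm and choose $r := |x-y|^{\alpha_d}$.
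\smallskip

As a third step, we prove continuity for uniformly continuous data. Let $\tilde f,\tilde w$ be Lipschitz functions with the same pointwise bounds as $f,w$ and within distance $\eps$ of them. Let $\tilde f^*$ be their regression. On almost every section, Lemma~\ref{lm:level}(i) shows that $E := \{f^*<s\}\cap\{\tilde f^*>t\} \cap \Omega$ satisfies
\[
\int_E (f-s)w \le 0 \le \int_E(\tilde f-t)\tilde w.
\]
For $s,t \in [-\Lambda,\Lambda]$ with $t-s > 3\Lambda^2\eps$, this forces $E$ to be null. By symmetry, $\|f^*-\tilde f^*\|_\infty \le 3\Lambda^2\eps$. So $f^*$ is a uniform limit of continuous functions.
\end{proof}

The same argument controls perturbations of the domain, and the perturbed domain need not be convex.

\begin{thm} \label{thm:approx}
Suppose $f$ and $w$ are $\Lambda$-Lipschitz and $\rho \in (0,1]$. There are $h_0,C>0$, depending only on $d,\rho,\Lambda$, with the following property. Let $0 < h \le h_0$, let $\tilde\Omega$ be measurable with $\Omega^{-h} \subset \tilde\Omega \subset \Omega^h$, and let $\tilde f,\tilde w$ be measurable with $|\tilde f-f| \le h$ and $|\tilde w-w| \le h$ on $\tilde\Omega$. Then the regression $\tilde f^*$ of $\tilde f$ on $\tilde\Omega$ with weight $\tilde w$ satisfies
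\[
|\tilde f^*-f^*| \le Ch^{\alpha_{d+1}} \qquad \text{a.e.~on } \Omega^{-\rho}.
\]
\end{thm}

\begin{proof}
Move a generic point of $\Omega^{-\rho}$ to $0$ and pass to the section through it, which has dimension $n \le d$. Since $(1-2h/\rho)\Omega \subset \tilde\Omega \subset (1+2h/\rho)\Omega$, the sections $K,\tilde K$ of $\Omega,\tilde\Omega$ satisfy $K^{-Ch} \subset \tilde K \subset K^{Ch}$. Suppose $f^*(0)<s<t<\tilde f^*(0)$ and define $g,\eta$ as above, with $2\Lambda$ in place of $\Lambda$. Unless $\eta \le Ch$, we have $c_0(f-s)w \ge g+\eta$ and $c_0(\tilde f-t)\tilde w \le g-\eta$. Lemma~\ref{lm:level}(i) then gives~\eqref{eq:hyp} for $\vartheta^+ := \chi_K$, $\vartheta^- := \chi_{\tilde K}$ and the interior $D$ of $\{f^*<s\}\cap\{\tilde f^*>t\}\cap B_3$. Proposition~\ref{prop:core} yields $t-s \le Ch^{1/m_d}$. The opposite inequality is proved in the same way.
\end{proof}

In particular, let $\tilde\Omega$ be the union of the cells of a cubic grid of mesh $h$ whose midpoints lie in $\Omega$, and let $\tilde f,\tilde w$ take the midpoint values on each cell. Then $\tilde f^*$ is constant on the cells and is given by the discrete monotonic regression on the midpoints. This is Theorem~3.2 of~\cite{Sc20} for rectangles, and its proof applies to any finite union of cells. So the grid method of~\cite{Sc20} converges locally uniformly on every convex domain, at the rate $h^{\alpha_{d+1}}$ or better.
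\smallskip

Two examples show that the hypotheses of Theorem~\ref{thm:holder} are needed. Let $f(x) := -x_1$, $w := 1$ and $\sigma := (1,\dots,1)$. The regression of $f$ in the first variable alone is its mean over each chord in that direction. If this mean is increasing in the other variables, it equals $f^*$. On the non-convex domain $((0,2)\times(0,1))\cup((0,1)\times(0,2))$, we find that $f^*$ jumps from $-1$ to $-1/2$ across $x_2=1$. On the convex domain $\{x_2<0<x_3<1,\ x_2^2/x_3<x_1<1\}$, we find $f^* = -(1+x_2^2/x_3)/2$, which has no limit at the boundary point $(1/2,0,0)$.

\section{Optimality of the exponent}

In this section, we show that $\alpha_d$ cannot be increased. For $d \le 2$ this is clear from increasing linear functions $f$. So let $d \ge 3$, $\sigma := (1,\dots,1)$ and $w := 1$, and put
\[
n := d-1, \qquad N := m_n, \qquad h := \eta^N,
\]
where $\eta>0$ is sufficiently small. The constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d$. We will repeatedly use the following fact. If a function $F$ on an interval is non-negative to the left of $p$ and non-positive to the right of $p$, then
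\begin{align} \label{eq:sign}
\int F\phi \le \phi(p)\int F \qquad \text{and} \qquad \int F\psi \ge \psi(p)\int F
\end{align}
for increasing $\phi$ and decreasing $\psi$.

We write points of $\R^d$ as $(x_1,x_2,z)$, where $z = (z_3,\dots,z_n,\zeta) \in Z := (-1,3)^{d-2}$ and $\zeta = z_d$. We also use the sheared coordinates
\[
\xi := x_1-\pi(z), \qquad y := x_2-\pi(z), \qquad \pi(z) := \sum_{k=3}^d (z_k)_-.
\]
The map $x \mapsto (\xi,y,z)$ is increasing and bi-Lipschitz, and it preserves volume. In particular, lower and upper sets in the sheared coordinates are lower and upper sets in the original ones.

We will construct sets $L$ and $U$ as in Lemma~\ref{lm:level}(ii) which come within distance $h$ of each other at an interior point, although $t-s \ge c\eta$. The function $f$ will be simple, and the fine structure will sit in the boundary of $\Omega$. In two boundary layers of thickness $Y := 200\eta^2$, we move the endpoints of long chords so that the integral of $f$ over each chord takes a prescribed value.

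\subsection{Construction of the boundary layers}

We first identify chord integrals that are compatible with convexity. A \emph{profile} is a continuous piecewise affine function $P: \R\to\R$ with $|P|,|P'| \le C$ and at most $C$ breakpoints, all in $[-100,100]$. We call $G(y,z)$ \emph{realizable} if it is a sum of at most $C$ products
\[
P_0(y/a)\prod_{i} P_i(z_{k_i}/b_i)
\]
of at most $C$ profiles each, where $0<a\le\eta^2$, $b_i \ge a$, and $P_0=0$ on $[100,\infty)$. The next proof uses the classical fact that differences of convex functions form an algebra~\cite{Ha59}.

\begin{lm} \label{lm:dc}
On $\{y>0\}$, every realizable $G$ can be written as $A^+-A^-$, where $0 \le A^\pm \le C$, $A^\pm = 0$ for $y \ge Y$, and $A^\pm$ are convex functions of the original coordinates $(x_2,z)$.
\end{lm}

\begin{proof}
Let $\mathcal C$ be the class of functions with the properties required of $A^\pm$. Up to a change of the bound $C$, it is stable under sums, positive multiples and squares. By $2AA' = (A+A')^2-A^2-A'^2$, the class $\mathcal C-\mathcal C$ is stable under products and linear combinations.

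As $y$ is concave in $(x_2,z)$, we have $(q-y/a)_+ \in \mathcal C$ for $0<q\le100$. Hence $P_0(y/a) \in \mathcal C-\mathcal C$. Every profile is a linear combination, with bounded coefficients, of $1$ and functions $E(v) = (q-v_\pm)_+$ with $0<q\le100$. For these, $E(v)+v_-$ is convex. Since $b \ge a$, it follows that $-y/a+E(z_k/b)$ is convex in $(x_2,z)$. Therefore
\[
\big(100-y/a+E(z_k/b)\big)_+ - (100-y/a)_+ \in \mathcal C-\mathcal C.
\]
This function equals $E(z_k/b)$ wherever $P_0(y/a) \ne 0$, so it can replace that factor in the product.
\end{proof}

For $3 \le k \le n$ put $\bar a_k := \eta^{m_{k-1}}$ and $r_k := \eta\bar a_k$. Define
\[
Z^- := \{z \in Z: z_k<r_k\ (3\le k\le n),\ \zeta<0\}, \qquad Z^+ := \{z\in Z: z_k>r_k\ (3\le k\le n),\ \zeta>h\}.
\]
Let $Z_2^+ := Z^+\cap\{z_3 \ge 2r_3\}$ if $d \ge 4$ and $Z_2^+ := \emptyset$ if $d=3$, and let $Z_1^+ := Z^+\setminus Z_2^+$.

In the next lemma, $\phi(y,z)$ and $\psi(y,z)$ are arbitrary bounded non-negative functions that are increasing and decreasing, respectively, in the original coordinates $(x_2,z)$. They are thus monotonic in $y$ and, at fixed $y$, in each $z_k \in [0,3)$. Moreover,
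\begin{align} \label{eq:tilt}
\phi(y,z_3,\dots,z_n,\zeta) \le \phi(y+a,z_3,\dots,z_n,\zeta') \qquad (a, \zeta' \ge 0,\ -a \le \zeta \le \zeta').
\end{align}

\begin{lm} \label{lm:layers}
For $i=1,2$ there are a realizable function $G_i$, a lower subset $L_i$ and an upper subset $U_i$ of $(0,Y)\times Z$ with
\[
L_i \supset (0,Y)\times Z^-, \qquad U_1 \subset (0,Y)\times Z^+, \qquad U_2 = (0,Y)\times Z_2^+,
\]
such that for all $\phi,\psi$
\begin{align}
\int_{L_i} (G_i+\eta/10)\,\phi &\le 2\eta Y\int_{Z^-}\phi(Y,z)\d z, \label{eq:layerL}\\
\int_{U_i} (G_i-\eta/10)\,\psi &\ge \eta^2\int_{Z_i^+\cap\{\zeta<\eta\}}\psi(Y,z)\d z. \label{eq:layerU}
\end{align}
\end{lm}

The function $G_1$ will be a chain of sources $S_j$ and sinks $T_j$ at the heights $\eta^j$. In $L_1$, the sink $T_j$ absorbs $S_j$. In $U_1$, it is fed by $S_{j+1}$. The last source $S_N$ is switched on between $\zeta=0$ and $\zeta=h$.

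\begin{proof}
As a first step, we define the objects for $i=1$. We use the profiles
\[
\gamma(v) := \min\{1,(2-v)_+\}, \qquad \beta(v) := \gamma(v)-\gamma(2v), \qquad \theta(v) := \gamma(8v)-\tfrac12\beta(2v).
\]
So $\beta$ is a hat function supported in $[1/2,2]$ with $\beta(1)=1$. The function $\theta$ equals $1$ up to $1/8$, changes sign at $1/4$, vanishes beyond $1$, and satisfies $\int_0^1\theta=0$. Put $a_j := \eta^j$. For $2 \le j<N$, let $k = k(j) \in \{3,\dots,n\}$ be given by $m_{k-1} \le j<m_k$, and put $b_j := \eta^{m_k-1-j}$. As $j$ runs through this range, $b_j$ grows from $\bar a_k$ to $1$ in factors of $1/\eta$; this is where~\eqref{eq:m} enters. Define
\begin{align*}
T_j &:= \eta\,\beta(y/a_j)\,\beta(z_k/b_j), \\
S_j &:= \beta(4y/a_j)\,\beta(8z_k/b_{j-1}) && (j>m_{k-1}),\\
S_j &:= \beta(4y/a_j)\,\theta(z_k/a_j)+\beta\big(y/(4a_j)\big)\,\beta(32z_{k-1}) && (j=m_{k-1}),
\end{align*}
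as well as $S_N := \beta(4y/h)\gamma(2-\zeta/h)$ and $T_N := 0$. Further, let
\begin{align*}
W &:= \sum_{k=3}^n \gamma\Big(\frac{y}{10\bar a_k}\Big)\Big[\gamma\Big(2-\eta+\frac{z_k}{\bar a_k}\Big)+\gamma(16z_{k-1})\,\gamma\Big(2-2\eta+\frac{z_k}{\bar a_k}\Big)\Big],\\
O &:= \bigcup_{k=3}^n \{0<y<10\bar a_k\}\cap\big(\{z_k<0\}\cup\{z_{k-1}<1/16,\ z_k<r_k\}\big),\\
Q_j &:= (0,a_j)\times\{z \in Z: z_k<b_j,\ z_l<r_l\ (k<l\le n),\ \zeta<0\} \qquad (2 \le j<N).
\end{align*}
In $S_j$, $W$ and $O$, the summand or set involving $z_{k-1}$ is omitted when $k=3$. The function $W$ is non-negative and decreasing, and $W \ge \eta$ on $O$. With a large constant $M=M(d)$, we set
\begin{gather*}
G_1^0 := \gamma(\zeta/\eta)\sum_{j=2}^N M^{2j}\big(\gamma(-\zeta/a_j)S_j-MT_j\big)-M^{2N+1}W,\\
L_1' := O\cup\bigcup_j Q_j, \qquad L_1 := \big((0,Y)\times Z^-\big)\cup L_1', \qquad U_1 := \big((0,Y)\times Z^+\big)\cap\{W=0\}.
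\end{gather*}
Then $G_1^0$ is realizable, $L_1$ is a lower set and $U_1$ is an upper set.
\smallskip

As a second step, we prove for $i=1$ that
\begin{align} \label{eq:G0L}
\int_{L_i} G_i^0\phi+2\eta\int_{L_i'}\phi \le 0.
\end{align}
Let $Q_j' := Q_j\cap\{z_k \ge 0\}$, so that $Q_j \subset Q_j'\cup O$, and let $Q_N' := \emptyset$. Write $\Phi_j := \int_{Q_j'}T_j\phi$ and $\tilde S_j := \gamma(\zeta/\eta)\gamma(-\zeta/a_j)S_j$. We make four observations.

(a) We have $\eta\int_{Q_j'}\phi \le C\Phi_j$. For the map $(y,z_k)\mapsto(y+3a_j,z_k+3b_j)/4$ moves $Q_j'$ upward into a part of $Q_j'$ on which $T_j \ge \eta/4$.

(b) We have $\int_{Q_j'}\tilde S_j\phi \le C\Phi_j$. If $j>m_{k-1}$, then in each $(y,z_k)$-plane the source $S_j$ has mass at most $Ca_jb_{j-1} = C\eta a_jb_j$ and lies below $(a_j/2,b_j/2)$. The part of $T_j$ in $Q_j'$ has mass at least $c\eta a_jb_j$ and lies above that point. If $j=m_{k-1}$, the second summand of $S_j$ vanishes on $Q_j'$, and the first has a non-positive integral against $\phi$ along each $z_k$-segment, by~\eqref{eq:sign}.

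(c) Every point of $L_1$ with $S_j>0$ lies in $Q_j'\cup O$. For $j=N$ this holds because $\zeta>0$ at such a point. For $j<N$, note that the cross-sections of the $Q_l$ in $Z$ contain $Z^-$ and increase with $l$, and that $y>a_{j+1}$ on the support of $S_j$. So a point of $L_1\setminus O$ in this support lies in $Q_j$ if $y<a_j$. The only other possibility is that it lies in the support of the second summand for $j=m_{k-1}$. Then it belongs to $(0,Y)\times Z^-$ or to some $Q_l$ with $l<j$, so $z_k<r_k$. Since also $y<8\bar a_k$ and $z_{k-1}<1/16$, it lies in $O$ after all.

(d) We have $\int_O(\tilde S_j)_+\phi \le C\eta\int_O\phi$. Suppose $\tilde S_j>0$ at a point in the $k$th set defining $O$. Then $a_j/8<y<8a_j$ and $-2a_j<\zeta<2\eta$. As $\eta$ is small, $y<10\bar a_k$ forces $a_j \le \bar a_k$. Hence the point stays in $O$ if we raise $y$ by $2a_j$ and replace $\zeta$ by any $\zeta' \in (1,2)$. Now use~\eqref{eq:tilt}.

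By (a)--(d), the left side of~\eqref{eq:G0L} is at most
\[
\sum_j (C-M)M^{2j}\Phi_j+(C-M)M^{2N}\eta\int_O\phi,
\]
with $C$ independent of $M$. This is non-positive for large $M$.
\smallskip

As a third step, we prove for $i=1$ that
\begin{align} \label{eq:G0U}
\int_{U_i}G_i^0\psi \ge \eta^2\int_{Z_i^+\cap\{\zeta<\eta\}}\psi(Y,z)\d z.
\end{align}
Fix $\zeta>h$; all integrals in this step are over the remaining variables. A point of $(0,Y)\times Z^+$ belongs to $U_1$ if and only if, for each $4 \le l \le n$,
\begin{align} \label{eq:member}
y \ge 20\bar a_l \qquad \text{or} \qquad z_{l-1} \ge 1/8 \qquad \text{or} \qquad z_l \ge 2r_l.
\end{align}
Let $E_k$ be the set of tuples $z' = (z_l)_{3\le l\le n,\, l\ne k}$ with $r_l<z_l<3$ that satisfy one of the last two conditions in~\eqref{eq:member} for each $4 \le l<k$. For $y<20\bar a_k$, membership in $U_1$ implies $z' \in E_k$. Conversely, $z' \in E_k$ implies membership if $z_k \ge 2r_k$ and, in case $k<n$, also $y \ge 20\bar a_{k+1}$. Put
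\[
\Psi_1 := \eta^2\int_{Z_1^+}\psi(Y,\cdot), \qquad \Psi_j := \eta a_jb_j\int_{E_k}\psi\big|_{y=a_j/8,\ z_k=b_j/4}\d z' \quad (2\le j<N), \qquad \Psi_N := 0.
\]
By the monotonicity of $\psi$, we have $\int_{U_1}T_j\psi \le C\Psi_j$. We claim that
\begin{align} \label{eq:feed}
\int_{U_1}S_j\psi \ge c\Psi_{j-1}-C\Psi_j \qquad (2\le j\le N).
\end{align}

Let $m_{k-1}<j<m_k$. For every $z' \in E_k$, the support of $S_j$ in the $(y,z_k)$-plane lies in $U_1$ and below $(a_{j-1}/8,b_{j-1}/4)$, and $S_j$ has mass at least $c\eta a_{j-1}b_{j-1}$. This gives~\eqref{eq:feed}. For $j=N$ and $d \ge 4$, the same argument applies to the part of $S_N$ with $1/8<z_n<1/4$. For $d=3$ we have $j=N=2$, and~\eqref{eq:feed} is immediate.

Now let $j=m_{k-1}<N$. Since $\int_{2r_k}^3\theta(z_k/a_j)\d z_k = -2r_k = -2\eta b_j$, the part of the first summand of $S_j$ with $z_k \ge 2r_k$ contributes at least $-C\Psi_j$, by~\eqref{eq:sign}. The rest of $S_j$ is non-negative. If $k=3$, its part with $r_3<z_3<2r_3$ contributes at least $c\Psi_1$. If $k \ge 4$, fix a tuple in $E_{k-1}$ and consider the $(y,z_{k-1})$-plane. When $z_k<2r_k$, we use the first summand on the rectangle $(a_j/8,a_j/2)\times(1/8,1/4)$. When $z_k \ge 2r_k$, we use the second summand on $(2a_j,8a_j)\times(1/64,1/16)$. In either case the rectangle lies in $U_1$ by~\eqref{eq:member}, lies below $(a_{j-1}/8,1/4)$, and carries mass at least $ca_j$. As $b_{j-1}=1$, the contribution is at least $c\Psi_{j-1}$. This proves~\eqref{eq:feed}.

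On $U_1$ we have $W=0$ and $\gamma(-\zeta/a_j)=1$. For large $M$, it follows that
\[
\int_{U_1}G_1^0\psi \ge \gamma(\zeta/\eta)\sum_{j=2}^N M^{2j}(c\Psi_{j-1}-CM\Psi_j) \ge \gamma(\zeta/\eta)\Psi_1.
\]
Integration over $\zeta$ gives~\eqref{eq:G0U}.
\smallskip

As a fourth step, we treat $i=2$ and conclude. For $d=3$ let $G_2^0 := 0$ and $L_2' := \emptyset$. For $d \ge 4$ let $L_2' := \{0<y<10\eta^2,\ z_3<r_3\}$ and
\[
G_2^0 := \gamma(\zeta/\eta)\,\gamma(-\zeta/\eta^2)\,\beta\big(y/(4\eta^2)\big)-M\gamma\big(y/(10\eta^2)\big)\,\gamma(2-2\eta+z_3/\eta^2).
\]
Put $L_2 := ((0,Y)\times Z^-)\cup L_2'$. The positive term of $G_2^0$ meets $L_2$ only in $L_2'$, where the subtracted term is at least $M\eta$. So the argument of~(d) gives~\eqref{eq:G0L}. On $U_2$ the subtracted term vanishes, and $\int\beta(y/(4\eta^2))\d y = 3\eta^2$ gives~\eqref{eq:G0U}.

Finally, set $G_i := G_i^0+\eta\gamma(y/(40\eta^2))$. Then $G_i+\eta/10 \le G_i^0+2\eta$, so~\eqref{eq:G0L} implies~\eqref{eq:layerL}. Each non-empty section of $U_i$ in the $y$-direction runs from some $y_* \le 20\eta^2$ to $Y$. On it, $\gamma(y/(40\eta^2))-1/10$ is decreasing and has a non-negative integral. So~\eqref{eq:sign} and~\eqref{eq:G0U} imply~\eqref{eq:layerU}.
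\end{proof}

\subsection{Construction of the domain}

It remains to carry the effect of the two layers into the interior. This is done along staircases in the $(\xi,y)$-plane.

\begin{thm} \label{thm:sharp}
Let $d \ge 3$, $\sigma=(1,\dots,1)$ and $w=1$. There are $\rho,c>0$, depending only on $d$, such that for every sufficiently small $h>0$ there exist an open convex set $\Omega \subset \R^d$ of diameter at most $1$, a $1$-Lipschitz function $f: \Omega\to[-1,1]$ and points $x, x+he_d \in \Omega^{-\rho}$ with
\[
f^*(x+he_d)-f^*(x) \ge c\,h^{\alpha_d}.
\]
In particular, \eqref{eq:holder} is false for every exponent greater than $\alpha_d$.
\end{thm}

\begin{proof}
By rescaling, it is enough to bound the diameter, $|f|$ and the Lipschitz constant by $C$. We choose a small $\eps=\eps(d)$, then let $\eta$ be small in terms of $\eps$, and put
\[
\delta := \eps^2\eta, \qquad s := 4\delta, \qquad t := 5\delta.
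\]
In particular, $Y/\delta$ is as small as we like.
\smallskip

As a first step, we define $\Omega$ and $f$. Let $y_1 := y$ and $y_2 := \xi+1+72\delta$. Write $G_i = A_i^+-A_i^-$ according to Lemmas~\ref{lm:dc} and~\ref{lm:layers}, and evaluate these functions at $(y_i,z)$. Let $\Omega$ be given by
\begin{gather*}
z \in Z, \qquad y_1>0, \qquad y_2>0, \qquad x_1+x_2<4d,\\
\xi+y>-96\delta+\eps A_1^-+\eps A_2^-, \qquad -3+\eps A_2^+<\xi-y<1-\eps A_1^+.
\end{gather*}
In the original coordinates, $y_1$, $y_2$ and $\xi+y$ are concave, $\xi-y$ is linear and the $A_i^\pm$ are convex. So $\Omega$ is open and convex. It has diameter at most $C$ and contains a ball of radius $c$ around
\[
x^0 := (4\delta,1/2,r_3,\dots,r_n,0).
\]
We split $\Omega$ into the two disjoint layers $\Omega_i := \Omega\cap\{y_i<Y\}$ and the remainder $\Omega_0$, on which all $A_i^\pm$ vanish.

Let $\Theta$ be the even $2$-periodic function that equals $1$ on $[0,1/4]$, equals $-1$ on $[3/4,1]$ and is affine in between. For $\tau\in\R^4$ with $\tau = O(\delta)$, put
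\[
H_\tau(\xi,y) := \max\big\{\min\{y-\tau_1,\xi-\tau_2\},\ \min\{y-1-\tau_3,\xi+1-\tau_4\}\big\}.
\]
We define
\[
f := \Theta(\xi-y)+H_0(\xi,y)+200\delta\,\gamma(2-\zeta/\eta).
\]
This function is bounded by $C$ and $C$-Lipschitz. Its last term is $0$ for $\zeta \le 0$ and $200\delta$ for $\zeta \ge \eta$.

Within the strip $-3<\xi-y<1$, the level set $\{H_\tau=\mu\}$ is a staircase. Its four edges have length $1+O(\delta)$ and lie on the lines
\[
y=\mu+\tau_1, \qquad \xi=\mu+\tau_2, \qquad y=1+\mu+\tau_3, \qquad \xi=-1+\mu+\tau_4.
\]
Area in the strip is $\d\mu$ times arc length. Along each edge, $\Theta(\xi-y)$ decreases from $1$ to $-1$. Its integrals over the four edges are
\[
\tau_1-\tau_2, \qquad 2\tau_2-\tau_1-\tau_3, \qquad 2\tau_3-\tau_2-\tau_4, \qquad \tau_4-\tau_3.
\]
On the $l$th edge, $H_0-\mu$ is $O(\delta)$, and it equals $\tau_l$ outside end pieces of length $O(\delta)$. Up to $O(\delta^2)$, the four edge integrals of $\Theta+H_0-\mu$ are therefore the entries of
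\[
I(\tau) := (2\tau_1-\tau_2,\ 3\tau_2-\tau_1-\tau_3,\ 3\tau_3-\tau_2-\tau_4,\ 2\tau_4-\tau_3).
\]
We will use the two choices
\begin{equation} \label{eq:table}
\begin{aligned}
\tau^1 &:= \delta\,(0,4,6,6), & I(\tau^1) &= \delta\,(-4,6,8,6),\\
\tau^2 &:= \delta\,(0,-6,-24,-72), & \qquad I(\tau^2) &= \delta\,(6,6,6,-120).
\end{aligned}
\end{equation}
Define subsets of $\Omega$ by
\begin{align*}
L &:= \{z\in Z^-,\ H_0<4\delta\}\cup\{(y_1,z)\in L_1\}\cup\{(y_2,z)\in L_2\},\\
U &:= \Big(\bigcup_{i=1,2}\{z\in Z_i^+,\ H_{\tau^i}>0\}\Big)\setminus\{y_1<Y,\ (y_1,z)\notin U_1\}.
\end{align*}
Then $L$ is a lower subset, and $U$ is an upper subset because $\tau^2 \le \tau^1$. We will verify~\eqref{eq:level} for given $\phi\in\Inc(\R^d)$ and $\psi\in\Dec(\R^d)$.
\smallskip

As a second step, we estimate the contributions of the layers. On $\Omega_i$ we use the coordinates $(p_i,y_i,z)$, where $p_1 := \xi-y$ and $p_2 := y-\xi-2$. For fixed $(y_i,z) \in (0,Y)\times Z$, the layer is a chord
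\begin{align} \label{eq:chord}
\eps A_i^-+O(\delta)<p_i<1-\eps A_i^+.
\end{align}
The set $L\cap\Omega_i$ consists of the chords over $L_i$. The set $U\cap\Omega_i$ consists of the chords over $U_i$, possibly shortened by $O(\delta)$ at their lower ends, so these still have the form~\eqref{eq:chord}. For small $\eps$, the integral of $\Theta(p_i)$ over any such chord is $\eps G_i+O(\delta)$.

Choose $C_1$ so that $f-s$ and $f-t$ differ from $\Theta(\xi-y)$ by at most $C_1\delta$ on $\Omega\cap\{y_i<200\delta\}$, for $i = 1,2$. On the chords, $\Theta\pm C_1\delta$ changes sign only at $p^\pm := 1/2\pm C_1\delta/4$. Let $\phi_i(y_i,z)$ be the value of $\phi$ at $p_i=p^+$, and let $\psi_i(y_i,z)$ be the value of $\psi$ at $p_i=p^-$. Fixing $p_i$ means fixing $x_1-x_2$, so these functions are admissible in Lemma~\ref{lm:layers}. For small $\eps$ we have $C\delta \le \eps\eta/10$. Hence~\eqref{eq:sign} and that lemma give
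\begin{align}
\int_{L\cap\Omega_i}(f-s)\phi &\le \int_{L_i}(\eps G_i+C\delta)\phi_i \le 2\eps\eta Y\int_{Z^-}\phi_i(Y,z)\d z, \label{eq:outL}\\
\int_{U\cap\Omega_i}(f-t)\psi &\ge \int_{U_i}(\eps G_i-C\delta)\psi_i \ge \eps\eta^2\int_{Z_i^+\cap\{\zeta<\eta\}}\psi_i(Y,z)\d z. \label{eq:outU}
\end{align}

As a third step, we prove the inequality for $L$. For $z\in Z^-$, decompose the section of $L\cap\Omega_0$ into the edges of the staircases $\{H_0=\mu\}$ with $\mu<4\delta$. On them, $f-s = \Theta+\mu-4\delta$. The function $\Theta$ has integral zero over each full edge, and intersecting with $\Omega_0$ removes only an initial piece (possibly the whole edge). By~\eqref{eq:sign}, the term $\Theta$ makes a non-positive contribution.

The term $\mu-4\delta$ is negative everywhere, and we keep it only on the first and fourth edges with $\delta<\mu<2\delta$. On the last quarter of these edges, $\phi$ is at least $\phi_1(Y,z)$ and $\phi_2(Y,z)$, respectively. Thus
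\[
\int_{L\cap\Omega_0}(f-s)\phi \le -\frac{\delta^2}{2}\sum_{i=1,2}\int_{Z^-}\phi_i(Y,z)\d z.
\]
Since $2\eps\eta Y = 400\eps\eta^3 \le \delta^2/2$ for small $\eta$, adding~\eqref{eq:outL} gives $\int_L(f-s)\phi \le 0$.
\smallskip

As a fourth step, we prove the inequality for $U$. For $z\in Z_i^+$, decompose the section of $U\cap\Omega_0$ into the edges of $\{H_{\tau^i}=\mu\}$ with $\mu>0$. All these edges satisfy $\xi+y>-96\delta$. So an edge that meets $\Omega_0$ loses at most an initial piece of length $Y$ and a terminal piece. Removing a terminal piece amounts to replacing $\psi$ by another decreasing function. The function
\[
F := \Theta+H_0-\mu-t \le f-t
\]
changes sign once along each edge, from positive to negative. Its integral over the $l$th edge, without the initial piece, is $I_l(\tau^i)-5\delta+O(\delta^2+Y)$. By~\eqref{eq:table} this is positive, and by~\eqref{eq:sign} the edge makes a non-negative contribution, except for the first edge if $i=1$ and the fourth edge if $i=2$.

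The exceptional edge lies on the line $y_i=\mu$. If $\mu \ge 200\delta$ or $\zeta \ge \eta$, then $f-t \ge F+200\delta$, and the same argument applies. Otherwise $Y \le \mu<200\delta$, and we use $f-t \ge \Theta-C_1\delta$. By~\eqref{eq:sign}, the edge contributes at least $-C\delta\psi_i(\mu,z) \ge -C\delta\psi_i(Y,z)$. Integrating over $\mu$ and $z$, we get
\[
\int_{U\cap\Omega_0}(f-t)\psi \ge -C\delta^2\sum_{i=1,2}\int_{Z_i^+\cap\{\zeta<\eta\}}\psi_i(Y,z)\d z.
\]
Since $C\delta^2 = C\eps^4\eta^2 \le \eps\eta^2$ for small $\eps$, adding~\eqref{eq:outU} gives $\int_U(f-t)\psi \ge 0$.
\smallskip

Lemma~\ref{lm:level}(ii) now shows that $f^* \le 4\delta$ a.e.~on $L$ and $f^* \ge 5\delta$ a.e.~on $U$. The point $x^0$ is a limit of interior points of $L$, and $x^0+he_d$ is a limit of interior points of $U$. As $f^*$ is continuous by Theorem~\ref{thm:holder}, we conclude that
\[
f^*(x^0+he_d)-f^*(x^0) \ge \delta = \eps^2h^{1/N} = \eps^2h^{\alpha_d}. \qedhere
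\]
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{CaChNo11} V. Caselles, A. Chambolle, M. Novaga: Regularity for solutions of the total variation denoising problem. Rev. Mat. Iberoam. 27 (2011), 233--252.

\bibitem{DaFu86} R. B. Darst, S. S. Fu: Best $L_1$-approximation of $L_1$-approximately continuous functions on $(0,1)^n$ by nondecreasing functions. Proc. Amer. Math. Soc. 97 (1986), 262--264.

\bibitem{Ha59} P. Hartman: On functions representable as a difference of convex functions. Pacific J. Math. 9 (1959), 707--713.

\bibitem{HuLe86} R. Huotari, D. Legg: Monotone approximation in several variables. J. Approx. Theory 47 (1986), 219--227.

\bibitem{LaMoMu17} M. {\L}asica, S. Moll, P. B. Mucha: Total variation denoising in $l^1$ anisotropy. SIAM J. Imaging Sci. 10 (2017), arXiv:1611.03261.

\bibitem{La93} B. Lavri\v{c}: Continuity of monotone functions. Arch. Math. (Brno) 29 (1993), 1--4.

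\bibitem{LiDu14} L. Lin, D. B. Dunson: Bayesian monotone regression using Gaussian process projection. Biometrika 101 (2014), 303--317.

\bibitem{MaMaTuWa01} E. Mammen, J. S. Marron, B. A. Turlach, M. P. Wand: A general projection framework for constrained smoothing. Statist. Sci. 16 (2001), 232--248.

\bibitem{Me18} G. Mercier: Continuity results for TV-minimizers. arXiv:1605.09655 (2016).

\bibitem{RoWrDy} T. Robertson, F. T. Wright, R. L. Dykstra: Order Restricted Statistical Inference. Wiley, 1988.

\bibitem{Sc20} J. Schmid: Approximation, characterization, and continuity of multivariate monotonic regression functions. arXiv:2009.02317 (2020).

\end{thebibliography}
\end{small}

\end{document}
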